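# The Optimal Potential for Local Search in A-Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The A-optimal design problem asks for $k$ of the vectors $v_1,\dots,v_n\in\mathbb R^d$ whose information matrix $X=\sum_{i\in S}v_iv_i^\top$ minimizes $\operatorname{tr}(X^{-1})$. Fedorov's exchange method can stop at arbitrarily bad solutions of this problem. However, the method can be guided by any function of $X$, and we ask which function is best. We show that every local minimum of $\operatorname{tr}(X^{-1})^{k-d+1}/\det X$ is within a factor
$$\rho=\frac{k(k+1)}{(k-d+1)(k-d+2)}$$
of the optimum, with or without repetitions. We then show that this choice is essentially optimal. Without repetitions and for $d\ge5$, no monotone function of $X$ guarantees a factor below $(1-6/k)\rho$, and for infinitely many pairs $(k,d)$ none guarantees a factor below $\rho$. When $k$ and $d$ grow proportionally, exchanging any fixed number of vectors at once gives no asymptotic improvement either.

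**Keywords:** A-optimal design, Fedorov Exchange, Non-oblivious Local Search, Locality Gap.

## 1. Introduction

In a linear model, experiment $i$ reveals $\langle v_i,\theta^\star\rangle$ plus independent noise of unit variance, where $\theta^\star\in\mathbb R^d$ is unknown. After the experiments in $S$ are performed, the least squares estimate has covariance $X_S^{-1}$, where $X_S=\sum_{i\in S}v_iv_i^\top$. Minimizing its expected squared error is a basic problem of optimal design (Pukelsheim, 2006).

**A-DESIGN:** The input consists of vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$ and a budget $k\ge d\ge2$. The task is to minimize $\operatorname{tr}(X_S^{-1})$ over multisets $S$ of size $k$ (*with repetitions*) or over sets of size $k$ (*without repetitions*).

The exchange method of Fedorov (1972) replaces one selected vector at a time while the objective improves. Madan, Singh, Tantipongpipat and Xie (2019) proved that it is asymptotically optimal for the determinant objective but can fail by an unbounded factor for A-DESIGN. Their remedy changes the input by shrinking its long vectors.

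We leave the input alone and ask a different question. *If the goal is an A-optimal design, which function should the exchange method improve, and what is the best guarantee that any function can give?*

A *potential* is a map $F$ from positive semidefinite $d\times d$ matrices to $\mathbb R\cup\{+\infty\}$ such that $F(Y)\le F(X)$ whenever $Y\succeq X$. It may depend on $k$ and $d$, but not on the input vectors. It need not be continuous, rotation invariant or computable. A design $S$ with $X_S\succ0$ is a *local optimum* if no exchange strictly decreases $F(X_S)$. The *locality gap* of $F$ is the supremum, over all instances and their local optima, of $\operatorname{tr}(X_S^{-1})$ divided by the optimum of A-DESIGN.

### 1.1. Our Results and Contributions

Throughout the paper, let
$$s=k-d+1,\qquad \Psi(X)=\frac{\operatorname{tr}(X^{-1})^{s}}{\det X},\qquad \rho=\frac{k(k+1)}{s(s+1)},$$
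with $\Psi=+\infty$ on singular matrices. Our first two theorems determine the best locality gap without repetitions up to a factor $1-6/k$, and determine it exactly in infinitely many cases.

**Theorem 1** *With or without repetitions, the locality gap of $\Psi$ is at most $\rho$. For $0<\delta\le1$, approximate local search on $\Psi$ finds a $(1+\delta)\rho$-approximate solution using $O(k(d+\log k)/\delta)$ exchanges.*

**Theorem 2** *Let $k\ge d\ge5$. Without repetitions, every potential has locality gap at least $(1-6/k)\rho$. If $k$ is even and $k-d+2$ divides $k+1$, every potential has locality gap at least $\rho$.*

For $\delta=1/k$, the ratio in Theorem 1 is at most $(1+d/s)^2$. This is at most $1+\epsilon$ once $k\ge 2d/\epsilon+2d$. Theorem 2 shows that no potential can improve the leading constant $2$ for all $d$.

**Larger Exchanges:** The lower bound survives when the search may replace several vectors in one step.

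**Theorem 3** *Fix $p\ge1$ and $\alpha\in(0,1)$, and let $k\to\infty$ with $d/k\to\alpha$. Without repetitions, even if up to $p$ vectors may be exchanged at once, every potential has locality gap at least $(1-\alpha)^{-2}-o(1)=\rho-o(1)$.*

**Repetitions:** When repetitions are allowed, we prove the lower bound only for a narrower class. Call $F$ *regular* if its sublevel sets are convex and $F(QXQ^\top)=F(X)$ for all orthogonal $Q$. The A-, D- and E-criteria are regular, and so is $\Psi$.

**Theorem 4** *Let $k\ge d\ge3$, where $k$ is the order of a Hadamard matrix. With repetitions, every regular potential has locality gap at least $\big((k+1)/(k-d+2+\sqrt d)\big)^2$.*

Finally, minimizing $\Psi$ is the same as minimizing $\operatorname{tr}(X^{-1})\det(X)^{-1/s}$. The determinant's weight is small, but it cannot be reduced by any constant factor.

**Proposition 5** *Let $d=2$ and $0<c<1$. As $k\to\infty$ through even values, the locality gap of $\operatorname{tr}(X^{-1})\det(X)^{-c/k}$, with or without repetitions, is at least $ce^{1/c-1}-o(1)$. In particular, it does not tend to $1$.*

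### 1.2. Related Work

**Combinatorial algorithms:** Madan et al. (2019) obtain a $(1+\epsilon)$-approximation by local search for $k=\Omega(d/\epsilon^4)$, and by a greedy algorithm for $k=\Omega(d\epsilon^{-3}\log^2(1/\epsilon))$. Both results need repetitions and preprocessing. Lau and Zhou (2022) show that the unmodified method succeeds without repetitions for $k=\Omega(d\sqrt\kappa/\epsilon)$, where $\kappa$ is the condition number of an optimal solution. They ask for a combinatorial algorithm for general inputs, and Theorem 1 supplies one for A-DESIGN. We use the idea of Madan et al. of summing exchange inequalities over the current design, and the idea of Lau and Zhou of weighting exchanges by a fractional solution.

**Rounding algorithms:** With repetitions, rounding the convex relaxation achieves the ratio $k/(k-d+1)$ (Nikolov et al., 2019; see also Lau et al., 2024). Without repetitions, it achieves $1+\epsilon$ for $k=\Omega(d/\epsilon)$ (Lau and Zhou, 2022). The first ratio is better than ours, being about $\sqrt\rho$. Theorem 4 shows that regular potentials cannot avoid this loss when $k$ and $d$ grow proportionally.

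**Auxiliary potentials:** Local search guided by a function other than the objective is called non-oblivious (Alimonti, 1994; Khanna et al., 1998). Filmus and Ward (2014) use it to reach the optimal ratio for monotone submodular maximization over a matroid, and Lau and Zhou (2022) use a smoothed objective for E-design. Weighted combinations of criteria are known in statistics as compound criteria (Cook and Wong, 1994), where they balance several goals.

**Lower bounds:** The bad local optima of Madan et al. (2019) and Lau and Zhou (2022) are built for specific objectives. We know of no earlier bound for design problems that covers all potentials. Our instances share with those of Madan et al. the use of coordinates on very different scales.

### 1.3. Organization

Section 2 proves Theorem 1. Section 3 gives a general way of building bad local optima and applies it to prove Theorems 2, 3 and 4. Appendix A proves Proposition 5.

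## 2. Local Search for A-DESIGN

### 2.1. Local Search Algorithm

An index $j$ is *available* if repetitions are allowed or $j\notin S$.

> **Algorithm 1** Local search on $\Psi$
>
> **Input:** $v_1,\dots,v_n\in\mathbb R^d$, a budget $k$, and $\delta\ge0$.
>
> 1. Choose $d$ vectors in turn, each farthest from the span of the earlier ones. Extend them arbitrarily to a design $S$ of size $k$.
> 2. While some $i\in S$ and available $j$ satisfy $(1+\delta)\Psi(X_S-v_iv_i^\top+v_jv_j^\top)<\Psi(X_S)$, replace $i$ by $j$.
> 3. Return $S$.

### 2.2. Relaxation

The convex relaxation appears only in the analysis. Let $\phi_f$ be the minimum of $\operatorname{tr}\big((\sum_jx_jv_jv_j^\top)^{-1}\big)$ over $x\ge0$ with $\sum_jx_j=k$. Without repetitions, we also require $x_j\le1$. Since $\phi_f$ is at most the optimum of A-DESIGN, the ratios in Theorem 1 follow from the next result.

**Theorem 6** *If $X=X_S$ is nonsingular and no exchange passes the test in Step 2, then $\operatorname{tr}(X^{-1})\le(1+\delta)\rho\,\phi_f$.*

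**Notation:**

- $y_i=X^{-1/2}v_i$, so that $\sum_{i\in S}y_iy_i^\top=I$.
- $C=X^{-1}/\operatorname{tr}(X^{-1})$, so that $0\prec C\preceq I$ and $\operatorname{tr}C=1$.
- $\tau_{ij}=y_i^\top y_j$ and $h_{ij}=y_i^\top Cy_j$, with $\tau_i=\tau_{ii}$ and $h_i=h_{ii}$.
- $D_{ij}=\tau_i\tau_j-\tau_{ij}^2$ and $Q_{ij}=h_i\tau_j+h_j\tau_i-2\tau_{ij}h_{ij}$. Both are nonnegative by the Cauchy–Schwarz and AM–GM inequalities.
- $\mu=\frac{k+1+k\delta}{s(s+1)}$, so that $s\mu\ge1$ and $k\mu\le(1+\delta)\rho$.
- $Y=\sum_jx_jy_jy_j^\top$ for an optimal $x$, and $H=1/\operatorname{tr}(CY^{-1})=\operatorname{tr}(X^{-1})/\phi_f$.

It suffices to prove $H\le k\mu$. Cauchy–Schwarz gives $\operatorname{tr}(CY)\operatorname{tr}(CY^{-1})\ge(\operatorname{tr}C)^2$, that is,
$$H\le\operatorname{tr}(CY).\tag{1}$$
Local optimality enters through the following lemma.

**Lemma 7** *For $i\in S$ and available $j$, let*
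$$E_{ij}=h_i-h_j+Q_{ij}+\frac{\tau_i-\tau_j+D_{ij}+\delta}{s}.$$
*Then $E_{ij}\ge0$ and $\sum_{i\in S}E_{ij}=(s+1)(\mu-h_j)$. In particular, $h_j\le\mu$.*

We first deduce the theorem when repetitions are allowed.

**Proof [Theorem 6, with repetitions]** Every index is available. By (1) and Lemma 7, $H\le\sum_jx_jh_j\le k\mu$. ■

**Proof [Lemma 7]** Let $Z=I-y_iy_i^\top+y_jy_j^\top\succeq0$, $r=\det Z$ and $N=h_i-h_j+Q_{ij}$. The rank-two update formulas give
$$r=(1-\tau_i)(1+\tau_j)+\tau_{ij}^2=1-(\tau_i-\tau_j+D_{ij}),$$
$$\operatorname{adj}Z=rI+(1+\tau_j)y_iy_i^\top-(1-\tau_i)y_jy_j^\top-\tau_{ij}(y_iy_j^\top+y_jy_i^\top).$$
Hence $\operatorname{tr}(C\operatorname{adj}Z)=r+N\ge0$. If $r>0$, the exchange multiplies $\det X$ by $r$ and $\operatorname{tr}(X^{-1})$ by $1+N/r$. Since it fails the test in Step 2,
$$r^{s+1}\le(1+\delta)(r+N)^s.$$
This also holds when $r=0$. By AM–GM, $(s+1)r\le1+\delta+s(r+N)$, which rearranges to $E_{ij}\ge0$.

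Next, $\sum_{i\in S}y_iy_i^\top=I$ implies
$$\sum_{i\in S}\tau_i=d,\qquad\sum_{i\in S}h_i=1,\qquad\sum_{i\in S}\tau_{ij}^2=\tau_j,\qquad\sum_{i\in S}\tau_{ij}h_{ij}=h_j.$$
Therefore
$$\sum_{i\in S}E_{ij}=\big(1+\tau_j-(s+1)h_j\big)+\frac{d-s\tau_j+k\delta}{s}=(s+1)(\mu-h_j).\qquad■$$

The last display explains the exponent $s$. The first bracket comes from the A-objective, and its unbounded term $\tau_j$ is what allows long vectors to cause bad local optima. The determinant cancels this term exactly.

### 2.3. A-DESIGN without Repetitions

Now Lemma 7 does not bound $h_j$ for $j\in S$, so $\operatorname{tr}(CY)$ may exceed $k\mu$. We show that any such excess is offset by slack in (1).

**Proof [Theorem 6, without repetitions]** Write $Y=P+R$, where
$$P=\sum_{i\in S}x_iy_iy_i^\top\preceq I,\qquad R=\sum_{j\notin S}x_jy_jy_j^\top.$$
Let $t=\sum_{j\notin S}x_j$, $\pi_P=\operatorname{tr}(CP)$ and $\pi_R=\operatorname{tr}(CR)$. Suppose that $H>k\mu$. By (1) and Lemma 7,
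$$g:=\pi_P+\pi_R-k\mu>0,\qquad\Delta:=t\mu-\pi_R\ge0,$$
and $\pi_P=(k-t)\mu+g+\Delta$. Also $t>1$, because $k\mu<\pi_P+\pi_R\le1+t\mu$ and $(k-1)\mu\ge s\mu\ge1$.

For symmetric matrices, define
$$\operatorname{Cov}(A,B)=\operatorname{tr}(CAB)-\operatorname{tr}(CA)\operatorname{tr}(CB).$$
This is a symmetric bilinear form, and $\operatorname{Cov}(A,A)=\min_\lambda\operatorname{tr}(C(A-\lambda I)^2)\ge0$.

**Claim 1** $\ 2\operatorname{Cov}(P,R)\ge g(1+\operatorname{tr}R)$.

**Proof** All sums in this proof range over $i\in S$ and $j\notin S$. Since $x_i\le1$ and $s+1\le k$, Lemma 7 gives
$$\sum x_ix_jE_{ij}\le(s+1)\Delta\le k\Delta.$$
Let $\omega=1/(s\mu)\in(0,1]$. Since $Q_{ij},D_{ij},\delta\ge0$,
$$E_{ij}\ge h_i-h_j+\omega\big(Q_{ij}+\mu(\tau_i-\tau_j)\big).$$
We sum the two parts separately. The first gives
$$\sum x_ix_j(h_i-h_j)=t\pi_P-(k-t)\pi_R=tg+k\Delta.$$
Using $\operatorname{tr}P\ge\pi_P$ and $t\mu\ge\pi_R$, the second gives
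$$\begin{aligned}\sum x_ix_j\big(Q_{ij}+\mu(\tau_i-\tau_j)\big)&=(g+\Delta)\operatorname{tr}R+(\pi_R+t\mu)\operatorname{tr}P-2\operatorname{tr}(CPR)\\&\ge g\operatorname{tr}R-2\operatorname{Cov}(P,R).\end{aligned}$$
Thus $tg+\omega\big(g\operatorname{tr}R-2\operatorname{Cov}(P,R)\big)\le0$. The claim follows because $t/\omega\ge1$. ■

On the other hand, $\operatorname{Cov}(P-R,P-R)\ge0$ and $Y\preceq(1+\operatorname{tr}R)I$. Hence
$$\begin{aligned}4\operatorname{Cov}(P,R)&\le\operatorname{Cov}(Y,Y)\le\operatorname{tr}\big(C(Y-HI)^2\big)\\&\le(1+\operatorname{tr}R)\operatorname{tr}\big(C(Y-HI)^2Y^{-1}\big)\\&=(1+\operatorname{tr}R)\big(\operatorname{tr}(CY)-H\big)<g(1+\operatorname{tr}R).\end{aligned}$$
Since $g>0$, this contradicts Claim 1. ■

**Runtime Analysis.** Let $X_0$ be the information matrix after Step 1. In their Gram–Schmidt basis, the first $d$ chosen vectors form a triangular matrix. In absolute value, its $l$-th diagonal entry bounds the $l$-th coordinate of every input vector. Back substitution therefore expresses each $v_j$ in terms of these vectors, with $l$-th coefficient at most $2^{d-l}$ in absolute value.

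It follows that $v_jv_j^\top\preceq4^dX_0$, and so $X_S\preceq k4^dX_0$ for every design $S$. As $\Psi$ is monotone and homogeneous of degree $-(k+1)$, it can decrease by a total factor of at most $(k4^d)^{k+1}$. Thus there are $O(k(d+\log k)/\delta)$ exchanges. Each is found with $O(nkd)$ arithmetic operations from the formulas for $r$ and $N$. This completes the proof of Theorem 1.

## 3. Instances with Bad Local Optima

We list eigenvalues in decreasing order, and write $A\lhd B$ if $\lambda_l(A)<\lambda_l(B)$ for every $l$. We construct poor designs in which every exchange lowers every eigenvalue. For any given potential, a suitable rotation of such a design is a local optimum.

### 3.1. Traps

A *$p$-trap* consists of vectors $u_1,\dots,u_k,z_1,\dots,z_k\in\mathbb R^{d-1}$ and numbers $c_1,\dots,c_k$ and $a>0$ with
$$M:=\sum_iu_iu_i^\top\succ0,\qquad\sum_ic_iu_i=0,\qquad\sum_ic_i^2=1.$$
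In addition, the following must hold for all $K,J\subseteq[k]$ with $1\le|K|=|J|\le p$.

**(a)** $M-\sum_{i\in K}u_iu_i^\top+\sum_{j\in J}z_jz_j^\top\lhd M$.

**(b)** For all $z'_j$ sufficiently close to $z_j$, there is $\theta\ne0$ with
$$\sum_{i\notin K}(c_i+\langle u_i,\theta\rangle)^2+\sum_{j\in J}(a+\langle z'_j,\theta\rangle)^2\le1.$$

By continuity, (b) holds if the inequality is strict for $z'=z$ and some $\theta$. The *value* of the trap is $\min_\theta\sum_{j=1}^k(a+\langle z_j,\theta\rangle)^2$.

**Lemma 8** *If there is a $p$-trap of value $V>0$, then every potential has locality gap at least $V$ without repetitions, even when up to $p$ vectors may be exchanged at once.*

**Proof** We may assume that the $z_j$ span $\mathbb R^{d-1}$. To see this, let $\mathcal Z\subseteq\mathbb R^k$ be the column space of the matrix with rows $z_j^\top$, so that $V=a^2\operatorname{dist}(\mathbf 1,\mathcal Z)^2$. Since $k\ge d$, we can enlarge $\mathcal Z$ to dimension $d-1$ by adding directions orthogonal to both $\mathcal Z$ and $\mathbf 1$. An arbitrarily small perturbation of the matrix has this larger column space. It preserves (a), (b) and $V$.

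For large $L$, consider the $2k$ vectors
$$v_i=(Lu_i,c_i),\qquad w_j=(Lz_j,a).$$
The design $S=\{v_1,\dots,v_k\}$ has information matrix $X=L^2M\oplus1$, so its cost exceeds $1$. By the Schur complement formula, the design $\{w_1,\dots,w_k\}$ has cost $1/V+O(L^{-2})$. It remains to make $S$ locally optimal.

Let $X'$ result from exchanging the $v_i$, $i\in K$, for the $w_j$, $j\in J$. Then $X'/L^2\to M'\oplus0$, where $M'$ is the left side of (a). So for large $L$ we have $\lambda_l(X')<\lambda_l(X)$ for all $l<d$. With $\theta$ from (b), the vector $y=(\theta/L,1)$ satisfies $\|y\|>1$ and $y^\top X'y\le1$. Hence $\lambda_d(X')<1=\lambda_d(X)$, and $X'\lhd X$.

Fix such an $L$. There are finitely many exchanges, so there is $\kappa\in(0,1)$ such that each $X'$ satisfies $X'\preceq\kappa UXU^\top$ for some orthogonal $U$. Given a potential $F$, let
$$f=\inf_{Q\text{ orthogonal}}F(\kappa QXQ^\top).$$
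By compactness, there is a minimizing sequence $Q_n$ that converges to some $Q$. Since $X\succ0$ and $\kappa<1$, eventually $\kappa Q_nXQ_n^\top\preceq QXQ^\top$. Monotonicity now gives, for every exchange,
$$F(QXQ^\top)\le f\le F\big(\kappa(QU)X(QU)^\top\big)\le F(QX'Q^\top).$$
Rotating the instance by $Q$ therefore makes $S$ a local optimum, and it changes no costs. Letting $L\to\infty$ proves the lemma. ■

The constructions use two elementary facts.

**Fact 1** *If $\lambda=\lambda_l(A)$ is a simple eigenvalue with unit eigenvector $f$, and $\langle u,f\rangle\ne0$, then $\lambda_l(A-uu^\top)<\lambda$.*

Indeed, the eigenvalue cannot increase, and $\det(\lambda I-A+uu^\top)=\langle u,f\rangle^2\prod_{l'\ne l}(\lambda-\lambda_{l'}(A))\ne0$.

**Fact 2** (Harmonic frames) *For even $q$ with $0<q<N$, there are $o_1,\dots,o_N\in\mathbb R^q$ with $\sum_io_i=0$, $\sum_io_io_i^\top=I$ and $\|o_i\|^2=q/N$.*

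The coordinates of $o_i$ are $\sqrt{2/N}\cos(2\pi il/N)$ and $\sqrt{2/N}\sin(2\pi il/N)$ for $l=1,\dots,q/2$.

### 3.2. Single Exchanges

The next lemma produces $1$-traps from decompositions of the identity into $k+1$ terms.

**Lemma 9** *Let $u_0,\dots,u_k\in\mathbb R^{d-1}$ satisfy $\sum_{i=0}^ku_iu_i^\top=I$ and $0<\|u_0\|<\|u_i\|<1$ for $i\ge1$. Let $f_1,\dots,f_{d-2}$ be an orthonormal basis of $u_0^\perp$ with $\langle u_i,f_l\rangle\ne0$ for all $i,l\ge1$. Let $\sum_{i\ge1}c_iu_i=0$, $\sum_{i\ge1}c_i^2=1$ and $a>0$. Suppose that each $i\ge1$ satisfies one of the following:*

1. *$u_0$ is outside the span of $\{u_{i'}:i'\ge1,\ i'\ne i\}$;*
2. *$a^2(1-\|u_0\|^2)(1-\|u_i\|^2)<(c_i\pm a\langle u_i,u_0\rangle)^2$ for both signs.*

*Then there is a linear map $T$, fixing $u_0$ and scaling each $f_l$, such that the vectors $Tu_i$ and $z_j=(-1)^ju_0$, with the numbers $c_i$ and $a$, form a $1$-trap. Its value is $ka^2$ for even $k$ and $(k-1/k)a^2$ for odd $k$.*

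We derive Theorems 2 and 4 first and prove the lemma afterwards.

**Proof [Theorem 2]** Let $m_0=(d-1)/(s+1)$. Then
$$k-m_0=\frac{s(k+1)}{s+1}\ge\frac{k+1}2,\qquad\rho=\frac{k(k-m_0)}{s^2}.$$
Let $m$ be the least integer with $m\ge\max\{2,m_0\}$ for which $q=d-1-m$ is even. Then $m<m_0+3$. Since $d\ge5$, the integer $d-3$ meets these requirements, so $q\ge2$. Put $N=k-m=q+s$ and fix $0<\nu<q/N$. The inequality $m\ge m_0$ is equivalent to $q\le ms$, so $\nu<m/(m+1)$.

Write $\mathbb R^{d-1}=\mathbb R^m\oplus\mathbb R^q$. Identify the first summand with the hyperplane in $\mathbb R^{m+1}$ orthogonal to the unit vector
$$\big(\sqrt{1-\nu},\sqrt{\nu/m},\dots,\sqrt{\nu/m}\big).$$
Let $u_0,\dots,u_m$ be the projections of the standard basis vectors onto this hyperplane, and set $c_1=\dots=c_m=0$. Then $\|u_0\|^2=\nu$ and $\|u_i\|^2=1-\nu/m>\nu$ for $1\le i\le m$. Any $m$ of these $m+1$ vectors are independent, because their unique linear relation has no zero coefficient. So condition 1 holds for $1\le i\le m$.

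Let $u_{m+1},\dots,u_k$ be a harmonic frame in the second summand, with $c_i=1/\sqrt N$. These vectors are orthogonal to $u_0$ and have squared norm $q/N>\nu$. For them, condition 2 reads
$$a^2<\frac1{s(1-\nu)}.$$

The $k+1$ outer products sum to $I$. Since $m\ge2$, no $u_i$ with $i\ge1$ is parallel to $u_0$, so a generic orthonormal basis of $u_0^\perp$ serves as $f_1,\dots,f_{d-2}$. Thus Lemmas 9 and 8 apply. As $\nu\to q/N$, we may let $a^2\to N/s^2$. The locality gap is therefore at least
$$\Big(1-\frac1{k^2}\Big)\frac{k(k-m)}{s^2}\ge\Big(1-\frac1{k^2}\Big)\Big(1-\frac6{k+1}\Big)\rho\ge\Big(1-\frac6k\Big)\rho.$$

Suppose now that $k$ is even and $s+1$ divides $k+1$. Then $m_0+1=(k+1)/(s+1)$ is an odd integer. So $m_0$ is even and positive, and $d-1-m_0=m_0s$ is even. Hence $m=m_0$. The factor $1-1/k^2$ is absent for even $k$, and the bound equals $\rho$. ■

**Proof [Theorem 4]** Take $d$ columns of a Hadamard matrix, scaled to form a $k\times d$ matrix $B$ with orthonormal columns. After changing the signs of rows, its last column is $\mathbf 1/\sqrt k$. Fix $0<\nu<(d-1)/(k+1)$ and let
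$$u_0=\sqrt\nu\,e_{d-1},\qquad u_i=\big(B_{i1},\dots,B_{i,d-2},\sqrt{1-\nu}\,B_{i,d-1}\big),\qquad c_i=1/\sqrt k,\qquad f_l=e_l.$$
Then $\|u_i\|^2=(d-1-\nu)/k\in(\nu,1)$ and $|\langle u_i,u_0\rangle|<\sqrt{\nu/k}$. So condition 2 of Lemma 9 holds for every $i$ when
$$a\big(1-\nu+\sqrt{\nu/k}\big)=1/\sqrt k.$$
Let $\nu\to(d-1)/(k+1)$. Since $(d-1)(k+1)\le dk$, the limit of the value $ka^2$ is at least $\big((k+1)/(s+1+\sqrt d)\big)^2$.

Consider the instance built in Lemma 8. No rotation is needed, since $F$ is regular. The only additional exchanges allowed by repetitions replace some $v_i$ by another $v_{i'}$. Both $T$ and $X$ are diagonal, and $v_i$ and $v_{i'}$ agree up to the signs of their coordinates. So the new matrix $X'$ has the same diagonal as $X$. Thus $X$ is the average of $EX'E$ over all diagonal sign matrices $E$, and regularity gives $F(X)\le F(X')$. ■

**Proof [Lemma 9]** Let $Tu_0=u_0$ and $Tf_l=t_lf_l$, where $t_1>\dots>t_{d-2}>1$. The matrix $M=T^2-u_0u_0^\top$ has eigenvalues $t_1^2,\dots,t_{d-2}^2,1-\|u_0\|^2$. Exchanging $Tu_i$ for $\pm u_0$ yields $T^2-(Tu_i)(Tu_i)^\top$.

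By Fact 1, the $l$-th eigenvalue of this matrix is below $t_l^2$ for $l\le d-2$. As $t_1\to1$, its last eigenvalue tends to $1-\|u_i\|^2<1-\|u_0\|^2$. So (a) holds when $t_1$ is close enough to $1$.

Condition (b) is preserved by invertible linear maps, so we verify it for the vectors $u_i$. Let the entering vector be $\sigma u_0$, where $\sigma=\pm1$.

Under condition 1, some $\theta$ is orthogonal to all remaining vectors but not to $u_0$. For $z'$ near $\sigma u_0$, scale it so that $\langle z',\theta\rangle=-a$. The sum in (b) is then $1-c_i^2\le1$.

Under condition 2, we use $\sum_{i=0}^ku_iu_i^\top=I$ to write the sum in (b) at $z'=\sigma u_0$ as
$$1+a^2(1-\|u_0\|^2)+\|\theta+\sigma au_0\|^2-(c_i+\langle u_i,\theta\rangle)^2.$$
Set $c'=c_i-\sigma a\langle u_i,u_0\rangle$ and $\theta=-\sigma au_0+c'u_i/(1-\|u_i\|^2)$. The sum becomes
$$1+a^2(1-\|u_0\|^2)-\frac{c'^2}{1-\|u_i\|^2}<1.$$

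Finally, the value is $\min_{x\in\mathbb R}\sum_j(a+(-1)^jx)^2$, which is as stated. ■

### 3.3. Larger Exchanges

To handle several exchanges at once, we make the leaving vectors nearly orthogonal to each other, and likewise the entering vectors.

**Proof [Theorem 3]** Fix $0<\gamma<\alpha/3$ and put $\zeta=\alpha-3\gamma$. Let $m=2\lceil\log^2k\rceil$ and $q=d-1-m$. All error terms below are uniform in the indices. We need three families of vectors.

First, let $o_1,\dots,o_k$ be a harmonic frame in $\mathbb R^m$.

Second, we choose $b_1,\dots,b_k\in\mathbb R^q$ with
$$\sum_ib_ib_i^\top=I,\qquad\sum_ib_i=0,\qquad\sum_ib_io_i^\top=0,\qquad\langle b_i,b_j\rangle=\alpha\,\mathbf 1_{i=j}+o(1).$$
To obtain them, let $\mathcal V\subseteq\mathbb R^k$ be the orthogonal complement of $\mathbf 1$ and of the columns of the matrix with rows $o_i^\top$. The projections $e_i'$ of the standard basis onto $\mathcal V$ have inner products $\mathbf 1_{i=j}+O(m/k)$. Let $b_i$ be the projection of $e'_i$ onto a uniformly random $q$-dimensional subspace of $\mathcal V$. The three identities are then immediate.

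Such a projection multiplies the squared norm of a fixed vector by $(1\pm\xi)q/\dim\mathcal V$, except with probability $2e^{-\Omega(\xi^2q)}$ (Dasgupta and Gupta, 2003). A union bound over the vectors $e'_i\pm e'_j$, with $\xi=k^{-1/4}$, gives the inner products. We use an orthonormal basis in which no $b_i$ has a zero coordinate.

Third, we choose $g_1,\dots,g_k\in\{\pm m^{-1/2}\}^m$ with
$$\langle g_i,g_j\rangle=o(1)\ \text{ for } i\ne j,\qquad\min_\theta\sum_j(1+\langle g_j,\theta\rangle)^2\ge k-m.$$
Random sign vectors have the first property by Hoeffding's inequality. The second can then be arranged by negating some of them. Indeed, the expected squared distance from a random point of $\{\pm1\}^k$ to a fixed subspace of dimension at most $m$ is at least $k-m$.

Let $T$ be a $q\times q$ diagonal matrix with distinct entries in $[1,1+1/k]$. Let $D$ be the $m\times m$ diagonal matrix with entries $\beta_l=1-\alpha+\gamma(2-l/m)$. Define
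$$u_i=(Tb_i,D^{1/2}o_i),\qquad z_j=(0,\sqrt\zeta\,g_j),\qquad c_i=\frac1{\sqrt k},\qquad a=\frac1{(1-\zeta)\sqrt k}.$$
Then $M=T^2\oplus D$ and $\sum_ic_iu_i=0$. We verify (a) and (b) for large $k$ and $1\le r=|K|=|J|\le p$.

*Condition (a).* The matrix $D_J=D+\zeta\sum_{j\in J}g_jg_j^\top$ has norm at most $1-\gamma+o(1)<1$. So the $q$ largest eigenvalues of $T^2\oplus D_J$ are simple and equal those of $M$. By Fact 1, removing one $u_i$ lowers each of them strictly. Further removals cannot raise them.

For the other eigenvalues, observe that the left side of (a) is within $O(\sqrt{m/k})$ in operator norm of
$$\widetilde M=\Big(I-\sum_{i\in K}b_ib_i^\top\Big)\oplus D_J.$$
The first block has $r$ eigenvalues equal to $1-\alpha+o(1)$, and these are below $\beta_m-\gamma/2$.

Fix $l\in[m]$. The vectors in $\operatorname{span}(e_l,\dots,e_m)$ orthogonal to every $g_j$, $j\in J$, form a space of dimension at least $m-l+1-r$. A unit vector $y$ in this space has $y_l^2\le1-1/m$, because it is orthogonal to a unit vector whose $l$-th coordinate is $\pm m^{-1/2}$. Hence
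$$y^\top D_Jy=y^\top Dy\le\beta_l-\gamma/m^2.$$
Together, the two blocks have at least $m-l+1$ eigenvalues that are at most $\beta_l-\gamma/m^2$. So $\lambda_{q+l}(\widetilde M)\le\lambda_{q+l}(M)-\gamma/m^2$. Since $\sqrt{m/k}=o(m^{-2})$, condition (a) follows.

*Condition (b).* Take
$$\theta=\Big(\frac1{(1-\alpha)\sqrt k}\sum_{i\in K}b_i,\ -a\sqrt\zeta\sum_{j\in J}g_j\Big).$$
Since $D\preceq(1-\zeta)I$,
$$\sum_{i=1}^k(c_i+\langle u_i,\theta\rangle)^2=1+\theta^\top M\theta\le1+\frac{r\alpha}{(1-\alpha)^2k}+ra^2\zeta(1-\zeta)+o(1/k).$$
Each removed term equals $(1-\alpha)^{-2}/k+o(1/k)$. Each added term equals $a^2(1-\zeta)^2+o(1/k)$. The sum in (b) is therefore at most
$$1+\frac rk\Big(\frac1{1-\zeta}-\frac1{1-\alpha}+o(1)\Big)<1.$$

We have a $p$-trap of value at least $a^2(k-m)=(1-\zeta)^{-2}-o(1)$. Lemma 8 applies, and letting $\gamma\to0$ finishes the proof. ■

## Appendix A. The Weight of the Determinant

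**Proof [Proposition 5]** Define $t>0$ by $1+t^2=e^{1/c-1}$, and fix $0<b<c(1+t^2)$. The instance contains $k$ copies of each of the four vectors
$$v_\pm=(\pm L,1)/\sqrt k,\qquad w_\pm=(\pm Lt,\sqrt{b/k}).$$
Let $S$ contain $k/2$ copies of each of $v_+$ and $v_-$, so that $X_S=\operatorname{diag}(L^2,1)$. An exchange that brings in $v_\pm$ preserves the diagonal. It therefore cannot decrease the trace of the inverse or increase the determinant.

For an exchange that brings in $w_\pm$, consider the quantities $r$ and $N$ from the proof of Lemma 7. Their limits as $L\to\infty$ satisfy
$$r=1+t^2+O(1/k),\qquad N=\frac{1+t^2-b}k+O(k^{-3/2}).$$
In this limit, the logarithm of the potential changes by
$$\log\Big(1+\frac Nr\Big)-\frac ck\log r=\frac1k\Big(c-\frac b{1+t^2}+O(k^{-1/2})\Big).$$
This is positive for large $k$. For such $k$, the design $S$ is a local optimum once $L$ is large enough.

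The cost of $S$ exceeds $1$, whereas $k/2$ copies of each of $w_+$ and $w_-$ have cost $1/b+O(L^{-2})$. The locality gap is thus at least $b$, and $b$ can be taken arbitrarily close to $ce^{1/c-1}$. ■
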